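# A SHORT PROOF THAT PROBABILITIES ARE SIMILARITY-WEIGHTED FREQUENCIES UNDER CONCATENATION

Claude

*Autonomous unpublished manuscript*

A predictor forms beliefs from databases of past cases. Suppose that the order of the cases is irrelevant, that pooling two databases yields a strict convex combination of the two beliefs, and that her beliefs do not all lie on one line. Billot, Gilboa, Samet, and Schmeidler (2005) showed that every belief is then a weighted average of single-case beliefs, with one fixed weight per case. We give a short proof of their full theorem that uses only linear independence of two or three vectors.

KEYWORDS: Case-based beliefs, concatenation, weighted averages, additivity.

## 1. INTRODUCTION

A LOAN OFFICER REVIEWS AN APPLICATION and must say how likely the loan is to be repaid on time, late, or never. She consults a file of earlier loans $c_1,\dots,c_r$. Taken alone, loan $c_j$ would suggest a probability vector $\hat p(c_j)$. If she rates its resemblance to the application by a positive number $s(c_j)$, she may report

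$$
\frac{\sum_j s(c_j)\,\hat p(c_j)}{\sum_j s(c_j)}. \tag{1}
$$

An officer who follows this rule ignores the order of the file. When two files are merged, her new report lies between the two old ones. Billot, Gilboa, Samet, and Schmeidler (2005, henceforth BGSS) proved that these two properties, with strict betweenness, characterize (1), provided that her reports are not all collinear.

Their proof extends beliefs to the rational points of a simplex. It treats three types of cases by repeatedly subdividing a triangle and passing to a limit. It then reconciles the weights obtained from different triangles, proceeds by induction on the number of types, and finally allows infinitely many types. Wang (2019) adds arguments for the possibility that different cases induce the same belief.

Related theorems are known on other domains. Weighted averages for coalitions are derived from the extended Pareto rule by Dhillon (1998) and Baucells and Shapley (2008). Hamze Bajgiran and Owhadi (2021) obtain (1) for finite sets and disjoint unions. They, too, work with noncollinear triples, showing that the ratio of two weights does not depend on the third member of the triple. Páles (2012) characterizes the maps on a convex set that send open segments into open segments and have noncollinear range. He uses Ceva's theorem and the solution of a Pexider functional equation.

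The proof in this note weighs whole databases against a single reference database. Give the reference unit mass, pool it with a database $D$, and read the mass of $D$ from the position of the pooled belief, as on a balance. A comparison of coefficients shows that *mass times belief is additive*, and this is formula (1). The balance gives no reading when $D$ induces the same belief as the reference. But any one instance of (1) involves only finitely many beliefs, while infinitely many are available, so the reference can always be chosen to avoid them.

The argument needs no extension of the domain, no subdivision, no limit, no theory of functional equations, and no induction on the number of types. Consistency of the weights around triples never has to be checked. Repeated cases, cases with equal beliefs, and infinite sets of cases are all covered at once.

Several of the devices are borrowed. Scaling vectors against a fixed one, proving additivity in general position, and reaching the other positions through an auxiliary element is the classical way to prove the fundamental theorem of projective geometry (Artin (1957, Chapter II), Faure (2002)). BGSS themselves point out that their result is projective in nature. Páles (2012) also defines weights from one or two base points, and at the end of his argument finds that weight times value is affine. Joining local solutions by uniqueness is how BGSS handle infinite sets of cases. What this note contributes is the observation that the classical additivity argument runs directly on databases, which admit neither subtraction nor real multiples, and that a movable reference makes this argument suffice for the whole theorem. None of the results just cited is used in the proof.

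## 2. MODEL AND RESULT

The model is that of BGSS. There are $n\ge 3$ states, $\Omega=\{1,\dots,n\}$, and $\Delta(\Omega)\subset\mathbb R^n$ is the set of probability vectors on them. The cases form a nonempty set $C$ of any cardinality. A *database* is a finite nonempty sequence of cases, with repetitions allowed, and $C^*$ is the set of databases. We write $D\circ E$ for $D$ followed by $E$, and identify a case with the database that consists of it alone. Beliefs are given by a function $p:C^*\to\Delta(\Omega)$, on which two axioms are imposed.

**INVARIANCE:** *Reordering the entries of a database $D$ does not change $p(D)$.*

**CONCATENATION:** *For any $D,E\in C^*$ there is $\lambda\in(0,1)$ such that $p(D\circ E)=\lambda p(D)+(1-\lambda)p(E)$.*

**THEOREM 1** (BGSS): *For a function $p:C^*\to\Delta(\Omega)$, statements* (i) *and* (ii) *are equivalent.*

(i) *Invariance and Concatenation hold, and the range of $p$ is not contained in a line.*

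(ii) *There are functions $s:C\to\mathbb R_{++}$ and $\hat p:C\to\Delta(\Omega)$, with the range of $\hat p$ not contained in a line, such that every database $D=(c_1,\dots,c_r)$ satisfies*

$$
p(D)=\frac{\sum_{j\le r}s(c_j)\,\hat p(c_j)}{\sum_{j\le r}s(c_j)}. \tag{2}
$$

*When these statements hold, $p$ determines $\hat p$, and it determines $s$ up to a positive factor.*

The proof is in the Appendix. Finiteness of $\Omega$ plays no part in it. If "sum of coordinates" is read as "total mass," it also proves the extension to an arbitrary measurable state space that BGSS mention.

### *Limitations*

Noncollinearity cannot be dropped. Let $C=\{a,b\}$, and give a database with $i$ copies of $a$ and $j$ copies of $b$ the belief $(i^2,j^2,0)/(i^2+j^2)$. Both axioms hold, because this belief moves strictly monotonically along a segment as $i/(i+j)$ increases. Formula (2) at $(i,j)=(1,1)$ would force $s(a)=s(b)$. At $(2,1)$ it would then give $(2/3,1/3,0)$, whereas the belief is $(4/5,1/5,0)$.

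The proof also uses the fact that any two databases can be pooled. It does not purport to cover the model of Hamze Bajgiran and Owhadi (2021), in which only disjoint sets can be.

## APPENDIX: PROOF

Suppose first that (ii) holds. Invariance is immediate. Concatenation holds with $\lambda=S(D)/(S(D)+S(E))$, where $S(D)$ is the denominator in (2). Taking $r=1$ gives $\hat p(c)=p(c)$. Hence $\hat p$ is unique and the range of $p$ is not contained in a line.

From now on assume (i), and put $\hat p(c)=p(c)$. By Invariance, we may regard databases as multisets and write concatenation as a commutative and associative sum $D+E$. A *sub-database* is a nonempty sub-multiset, possibly the whole. Since the coordinates of a probability vector sum to 1, two distinct probability vectors are linearly independent, and so are three noncollinear ones.

### *Step 1: Weighing Against a Reference*

Fix a database $A$ and let $u=p(A)$. If $p(D)\ne u$, there is a unique $\lambda\in(0,1)$ with $p(A+D)=\lambda u+(1-\lambda)p(D)$. Define

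$$
w(D)=\frac{1-\lambda}{\lambda}>0,\qquad f(D)=w(D)\,p(D).
$$

Then

$$
u+f(D)\ \text{ is a positive multiple of }\ p(A+D). \tag{3}
$$

**CLAIM:** *If none of $p(D)$, $p(E)$, $p(D+E)$ equals $u$, then $f(D+E)=f(D)+f(E)$.*

**PROOF:** (a) Suppose that $u,p(D),p(E)$ are not collinear. (This alone implies the hypothesis of the Claim.) Then $u,f(D),f(E)$ are linearly independent. By Concatenation,

$$
f(D+E)=\alpha f(D)+\beta f(E)
$$

for some $\alpha,\beta$. By (3), the vector $u+\alpha f(D)+\beta f(E)$ is a multiple of $p((A+D)+E)$. By Concatenation and (3) again, it is therefore a linear combination of $u+f(D)$ and $f(E)$. In any such combination $u$ and $f(D)$ have the same coefficient, so $\alpha=1$. Exchanging $D$ and $E$ gives $\beta=1$.

(b) Suppose that $u,p(D),p(E)$ lie on a line $L$. By (i), there is a database $G$ with $p(G)\notin L$. Concatenation gives $p(D+E)\in L$ and $p(E+G)\notin L$. So in each of the pairs $(D+E,\,G)$, $(D,\,E+G)$, and $(E,\,G)$, the first belief is in $L\setminus\{u\}$ and the second is off $L$. Part (a) applies to all three pairs, and yields

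$$
f(D+E)+f(G)=f(D+E+G)=f(D)+f(E+G)=f(D)+f(E)+f(G).
$$

Cancel $f(G)$. *Q.E.D.*

### *Step 2: Choosing the Reference*

The range of $p$ is infinite. Indeed, take $D,E$ with $p(D)\neq p(E)$. The beliefs $p(D),\,p(D+E),\,p(D+E+E),\dots$ are distinct, since each lies strictly between its predecessor and $p(E)$.

Let $B$ be any database. It has finitely many sub-databases, so we can choose $A$ such that none of them induces the belief $p(A)$. For a sub-database $D=c_1+\dots+c_r$ of $B$, the Claim then applies to each successive partial sum, and gives

$$
w(D)\,p(D)=\sum_{j\le r}w(c_j)\,p(c_j).
$$

Summing coordinates gives $w(D)=\sum_{j\le r}w(c_j)$. Dividing, we conclude that *there are positive weights on the cases of $B$ with which* (2) *holds for every sub-database of $B$.*

In particular, every belief is a convex combination of values of $\hat p$. Hence the range of $\hat p$ is not contained in a line.

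### *Step 3: Completion*

It remains to make the weights independent of $B$. If $p(c)\ne p(d)$, these two vectors are linearly independent, so formula (2) for the database $c+d$ determines the ratio of the weights of $c$ and $d$.

Fix cases $a,b$ with $p(a)\ne p(b)$. Given a database $D$, apply Step 2 to $B=a+b+D$, and scale the weights so that $a$ has weight 1. The weight of $b$ is then determined by $p(a+b)$. For any case $c$ in $D$, the belief $p(c)$ differs from $p(a)$ or from $p(b)$, so the weight of $c$ is in turn determined by $p(a+c)$ or by $p(b+c)$. This weight is therefore the same for all $D$ that contain $c$. Call it $s(c)$. Since $D$ is a sub-database of $a+b+D$, formula (2) holds for every $D$ with this function $s$, which proves (ii).

Any other function satisfying (2), once scaled to equal 1 at $a$, is determined by the same two-case databases, and so coincides with $s$. *Q.E.D.*
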